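# Uniform Pricing with Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Segal (2003) showed that a seller who does not know demand can approach the monopoly profit by quoting each of $n$ buyers a price based on the other bids. He conjectured that a uniform price would do as well. This paper determines the worst-case cost of uniform pricing when truthful bidding must be exactly dominant and valuations lie in $[0,1)$. If costs are convex and rationing is allowed, the loss per buyer is $O(n^{-1/2})$, the best possible order. If the price must also clear the market, this order is still attained for regular demand. When the profit function is only known to be single-peaked, the least worst-case loss of a market-clearing mechanism at zero cost is $(\frac12+o(1))\sqrt{(\log n)/n}$. With unrestricted demand, no market-clearing mechanism guarantees a positive fraction of the monopoly profit in large markets. The lower bounds cover randomized mechanisms that are truthful only in expectation.

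---

A seller who collects bids for a new product is often expected to announce one price and to serve everyone who bid above it. She would also like to learn from the bids what that price should be. These aims conflict, since a buyer who helps to set the price he pays has a reason to understate his valuation.

Ilya Segal (2003) avoids the conflict by giving each buyer his own price, computed without his bid. His convergence theorem (Propositions 6 and 7)[1] says that the resulting profit approaches the monopoly profit with known demand, either when marginal cost is constant or when demand is regular and cost is convex. He closes with the conjecture that one price computed from all the bids would perform equally well in a large market.

This paper strengthens the convergence theorem by making the price uniform while keeping Segal's exact incentive constraints, and it finds how far this can be done. The answer depends on whether the seller may ration, that is, turn away a buyer who bid above the price. It also depends on the *dip* of the profit function, the largest amount by which profit falls as the price rises toward its optimal level. For valuations in $[0,1)$ and zero cost, the least worst-case loss per buyer is as follows.

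| What is known about demand | Individual prices | Uniform price with rationing | Market-clearing price |
|---|---|---|---|
| Regular | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| Dip at most $\kappa_n\to0$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $(1+o(1))\big(\kappa_n+\frac12\sqrt{(\log n)/n}\big)$ |
| Nothing | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | Does not converge to zero |

The last column is the main result. Its upper bounds come from a deterministic ascending auction. They hold for every convex cost in the first row, and for every nondecreasing continuous cost in the second. Its last two lower bounds rest on an envelope theorem for groups of buyers (Lemma 3).

The closest positive result is due to Simon Loertscher and Leslie M. Marx (2020). They construct an asymptotically optimal prior-free clock auction that estimates virtual valuations from the spacings between bids. The idea of learning from buyers who have left a clock auction, and convergence under regularity conditions, are therefore not new here. The contribution is the optimal worst-case rates, obtained without smoothness assumptions, and the treatment of irregular demand. The unconstrained rate $n^{-1/2}$ is familiar from work on pricing from samples (see Zhiyi Huang et al. (2018) and Steve Hanneke et al. (2026)).

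The closest negative result is due to Andrew V. Goldberg and Jason D. Hartline (2003), who call market-clearing auctions "envy-free." They show that no truthful envy-free auction earns a constant fraction of the best single-price revenue on every bid profile. To my knowledge, their argument treats mixtures of deterministic truthful auctions. Proposition 6 below concerns a fixed finite family of distributions, and it covers the larger class of mechanisms that are truthful in expectation.

Other work obtains a single price by changing the incentive problem. Frank McSherry and Kunal Talwar (2007) and Xiaotie Deng et al. (2020) ask only for approximate truthfulness. Kobbi Nissim et al. (2012) obtain exact truthfulness when there are finitely many possible valuations. Proposition 6 shows that with a continuum of valuations, exact truthfulness and market clearing together rule out convergence for general demand.

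Section I sets up the model. Section II allows rationing. Section III constructs the market-clearing auction and bounds its loss. Section IV derives the restriction that market clearing places on every mechanism, and Section V uses it to find the optimal rates. Section VI concludes.

[1] Numbering follows the version of August 15, 2002.

## I. Setup

There are $n\ge2$ buyers with unit demands. Their valuations are independent draws from an unknown distribution $F$ on $[0,\bar v)$ with a positive continuous density $f$ and a finite mean. The convergence statements allow $\bar v=\infty$. Rates are stated for $\bar v=1$.

Write $D=1-F$ for demand, $\lambda=f/D$ for the hazard rate, and $m(p)=p-1/\lambda(p)$ for marginal revenue. Demand is *regular* if $m$ is nondecreasing. The revenue function $R(x)=xD^{-1}(x)$ satisfies $R'(D(p))=m(p)$, so regularity means that $R$ is concave.

All quantities are per capita. Serving a fraction $x$ of the buyers costs $C(x)$, where $C:[0,1]\to\mathbb R_+$ is known, continuous and nondecreasing, with $C(0)=0$. Let
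$$\pi(p)=pD(p)-C(D(p)),\qquad \pi^*=\sup_p\pi(p).$$
Assume $\pi^*>0$, let $p^*$ be the smallest maximizer, and put $q^*=D(p^*)$. The *loss* $L_n(F)$ of a mechanism is $\pi^*$ minus its expected profit. This is Segal's benchmark. By his Propositions 2 and 3, even an informed seller cannot exceed it if marginal cost is constant, or if demand is regular and cost is convex.

The *dip* of $F$ is
$$\max_{s\le p\le p^*}\,[\pi(s)-\pi(p)].$$
It is zero when $\pi$ is single-peaked, meaning first nondecreasing and then nonincreasing. In particular it is zero when demand is regular and cost is convex.

A mechanism maps the bids $\mathbf v$ and a randomization $\omega$ measurably into allocations and payments. Let $x_i(\mathbf v)$ be buyer $i$'s probability of being served and $u_i(\mathbf v)$ his expected utility, both taken over $\omega$. Following Segal, an *ex post mechanism* satisfies, for all $i$, $\mathbf v$ and $b$,
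$$u_i(\mathbf v)\ge u_i(b,\mathbf v_{-i})+(v_i-b)\,x_i(b,\mathbf v_{-i}),\qquad u_i(\mathbf v)\ge0. \tag{1}$$
Thus $u_i$ is convex in $v_i$, with derivative $x_i\in[0,1]$ almost everywhere.

A mechanism has a *uniform price* if there is a price $P(\mathbf v,\omega)\in[0,\bar v]$ such that every buyer who is served has bid at least $P$ and pays $P$, while the others pay nothing. It is *market-clearing* if, in addition, every buyer who bids above $P$ is served.

Finally, let $q(p)=\#\{i:v_i>p\}/n$ be empirical demand, and define
$$\delta^+=\sup_p\,[q(p)-D(p)],\quad \delta^-=\sup_p\,[D(p)-q(p)],\quad \delta=\max\{\delta^+,\delta^-\},\quad \rho=\delta^++\delta^-.$$
The Dvoretzky–Kiefer–Wolfowitz inequality, with the constant of Pascal Massart (1990), states that
$$\Pr\{\delta>z\}\le2e^{-2nz^2}\quad\text{for all }z>0. \tag{2}$$
Hence $E\delta\le n^{-1/2}$. Throughout, $K$ denotes an absolute constant that may change from line to line, $v^{(k)}$ is the $k$th highest bid, and
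$$r_n=\tfrac12\sqrt{(\log n)/n}.$$

## II. A Uniform Price with Rationing

For buyer $i$, let $w_1\ge\dots\ge w_{n-1}$ be the other bids. Let $k_i$ be the smallest maximizer of
$$(k/n)\,w_k-C(k/n),\qquad k=0,\dots,n-1, \tag{3}$$
where $k=0$ has value zero. Offer him the price $p_i=w_{k_i}$, or make no offer if $k_i=0$. He buys if $v_i>p_i$. His offer does not depend on his bid, so this is an ex post mechanism.

At zero cost this is the deterministic optimal threshold auction of Goldberg et al. (2001). At constant marginal cost it is the empirical mechanism of Segal and of Sandeep Baliga and Rakesh Vohra (2003). No novelty is claimed in those cases. The offers may differ across buyers, but the accepted offers do not.

PROPOSITION 1: *This mechanism has a uniform price. If $C$ is convex, then $\limsup_n L_n(F)\le0$ for every $F$. If also $\bar v=1$, then $L_n(F)\le5n^{-1/2}$.*

PROOF:

Let $k^*$ be the smallest maximizer of $(k/n)v^{(k+1)}-C(k/n)$. We have $w_k\ge v^{(k+1)}$ for all $k\ge1$, with equality when $w_k<v_i$. So if buyer $i$ buys, this objective lies weakly below (3) and equals it at $k_i$. Therefore $k_i=k^*$ and $p_i=v^{(k^*+1)}$. The price is uniform, and at most $k^*$ buyers are served.

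Let $g_i=p_i-nC(k_i/n)/k_i\in[0,p_i]$, with $g_i=0$ if there is no offer. Convex cost implies nondecreasing average cost, so profit is at least $n^{-1}\sum_ig_i\mathbf 1\{v_i>p_i\}$. The expectation of this sum is $E[g_1D(p_1)]$.

Put $\tilde q(p)=\#\{j\ne1:v_j\ge p\}/n$ and $\xi=\sup_p p\,|\tilde q(p)-D(p)|$. Let $V=g_1k_1/n$ be the maximum of (3) for buyer 1. Since $\tilde q(p_1)\ge k_1/n$, we have $g_1D(p_1)\ge V-\xi$. Taking $k=\lfloor n\min\{\tilde q(p^*),q^*\}\rfloor$ in (3) gives $V\ge\pi^*-\xi-p^*/n$. Hence
$$L_n(F)\le2E\xi+p^*/n.$$
If $\bar v=1$, then $\xi\le\delta+1/n$, which gives the rate. In general, for every $H>0$,
$$E\xi\le H(n^{-1/2}+n^{-1})+2E[v\mathbf 1\{v\ge H\}].$$
Letting $n\to\infty$ and then $H\to\infty$ completes the proof. ∎

## III. Convergence with a Market-Clearing Price

### A. *The auction*

Let a common price $p$ rise from zero, and let each buyer leave when it reaches his bid. The seller observes the profit from stopping now and the best such profit so far:
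$$Y(p)=p\,q(p)-C(q(p)),\qquad M(p)=\sup_{s\le p}Y(s).$$
The *clock with tolerance* $\Delta>0$ stops at the first price $P$ at which
$$Y(P)\le M(P)-\Delta\quad\text{and}\quad M(P)\ge\Delta+1/n.$$
It sells at $P$ to all who remain. Between bids $Y$ is continuous and nondecreasing, so the clock can stop only at a bid. If it never stops, nothing is sold, and we set $P=\bar v$ and $Y(P)=0$. Stopping on a fall from the running maximum is the device of E. S. Page (1954) for detecting a change in drift.

LEMMA 1: *The clock is a market-clearing ex post mechanism. When the bids are distinct,*
$$Y(P)\ge M(P)-\Delta-\max\{1,v^{(1)}\}/n,$$
*and if $\bar v=1$ then also $Y(P)\ge0$.*

PROOF:

Let $P_i$ be the stopping price if buyer $i$ never leaves. If $v_i>P_i$, the clock stops at $P_i$ and he buys. Otherwise it does not stop below $v_i$, and he does not buy. He thus faces a price that is independent of his bid.

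Suppose the clock stops. Then $Y(P-)\ge M(P)-\Delta$, or it would have stopped earlier. One departure lowers $Y$ by at most $P/n$, and both claims follow. If the clock never stops, then $M(P)<\Delta+1/n$, because $Y=0$ from the highest bid on. ∎

The next lemma describes a price that the clock ought to reach:
$$\sigma=\min\{p\ge p^*:q(p)\le q^*\}.$$

LEMMA 2: *Suppose that the bids are distinct and the dip is at most $\kappa$. Then $Y(\sigma)\ge\pi^*-p^*(\delta+1/n)$, and*
$$M(p)-Y(p)\le\kappa+p\rho\quad\text{for all }p<\sigma.$$

PROOF:

The first claim holds because $\sigma\ge p^*$ and $q^*-\delta-1/n\le q(\sigma)\le q^*$.

For the second, take $s\le p<\sigma$ and put $a=q(s)-\delta^+$ and $b=q(p)+\delta^-$. Either $p<p^*$ or $q(p)>q^*$, so $b\ge q^*$. If $a\le b$, then
$$Y(s)-Y(p)\le p\,[q(s)-q(p)]\le p\rho.$$
If $a>b$, then $D^{-1}(a)<D^{-1}(b)\le p^*$. Also $s\le D^{-1}(a)$ and $p\ge D^{-1}(b)$. Since $C$ is nondecreasing,
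$$Y(s)\le\pi(D^{-1}(a))+p\delta^+,\qquad Y(p)\ge\pi(D^{-1}(b))-p\delta^-.$$
Subtracting gives the claim. ∎

### B. *Its loss*

PROPOSITION 2: *Suppose that the dip of $F$ is zero. If $\Delta_n\to0$ and $\sqrt n\,\Delta_n\to\infty$, then the clock with tolerance $\Delta_n$ has $\limsup_nL_n(F)\le0$.*

PROOF:

Fix $H\in(p^*,\bar v)$. With probability tending to one, $\sigma\le H$ and $H\rho<\Delta_n$. Lemma 2 then gives $P\ge\sigma$, and so profit is at least
$$\pi^*-p^*(\delta+1/n)-\Delta_n-\max\{1,v^{(1)}\}/n.$$
Profit is never below $-C(1)$, and a finite mean implies $Ev^{(1)}=o(n)$. ∎

The hypotheses of Segal's Proposition 7 imply regular demand and convex cost, and hence zero dip. For the cost functions of Section I, its conclusion therefore holds with a market-clearing price and without any estimate of the density. The next result gives rates. Its proof is in the Appendix.

PROPOSITION 3: *Let $\bar v=1$. There is an absolute constant $K$ for which the following hold.*

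*(i) If the dip of $F$ is at most $\kappa$, the clock with tolerance $\kappa+r_n+4n^{-1/2}$ has*
$$L_n(F)\le\kappa+r_n+Kn^{-1/2}.$$

*(ii) If $F$ is regular and $C$ is convex, the clock with tolerance $2n^{-1/2}$ has*
$$L_n(F)\le Kn^{-1/2}.$$

In part (i), profit may be flat over a long range and then rise, so the clock must almost never mistake noise for a peak. In part (ii), a large remaining gain implies a large upward drift now. This is what removes the logarithm.

## IV. What Market Clearing Implies

From now on $\bar v=1$. A clock cannot return to a price it has passed. This section shows that every market-clearing ex post mechanism has a similar limitation.

For deterministic mechanisms the reason is simple: a winner cannot change the price while remaining a winner. Randomized mechanisms need not have this property. For example, with two buyers, let the price be $1/4$ if $v_2>3/4$, and otherwise $0$ or $1/2$ with equal probabilities. This satisfies (1), yet buyer 2 can alter buyer 1's allocation while winning for sure. A different argument is needed.

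Define the expected surplus that the price lottery would give to a buyer with valuation $p$:
$$U(p\,|\,\mathbf v)=E_\omega\,(p-P(\mathbf v,\omega))^+.$$
It is convex in $p$, vanishes at zero, and has slopes in $[0,1]$. Market clearing implies that $u_i(\mathbf v)=U(v_i|\mathbf v)$ and that $x_i(\mathbf v)$ is a subgradient of $U(\cdot|\mathbf v)$ at $v_i$. Hence at every profile
$$u_i\le v_ix_i,\qquad\text{and}\qquad x_j\le\frac{u_i-u_j}{v_i-v_j}\le x_i\quad\text{if }v_i>v_j. \tag{4}$$

LEMMA 3: *Fix a market-clearing ex post mechanism, a profile $\mathbf v$ and a set $S$ of buyers. Let $\mathbf v^p$ be the profile in which each bid $v_i$, $i\in S$, is replaced by $\min\{v_i,p\}$, and let $W(p)=U(p\,|\,\mathbf v^p)$. Then for $0<s<t\le1$,*
$$\frac ts\,W(s)\le W(t)\le W(s)+t-s. \tag{5}$$

The first inequality says that the expected proportional discount below the cap cannot shrink as the cap is raised. Neither inequality depends on the size of $S$, although (1) concerns only deviations by one buyer.

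PROOF:

The bids of $S$ cut $[0,1]$ into closed intervals, and it suffices to prove (5) on one of them, $[\alpha,\beta]$. There the buyers in $T=\{i\in S:v_i\ge\beta\}$ all bid $p$, and the other bids are fixed. If $T$ is empty, (5) follows from the properties of $U$ just listed. So let $T=\{1,\dots,k\}$, and denote the bids of these buyers by $z_1,\dots,z_k$.

*Step 1: Continuity.* Suppose that all $z_l$ lie in $[p,p+\eta]$, and lower one of them to $p$. By (1), that buyer's utility falls by an amount in $[0,\eta]$. Before the change his utility exceeded $U(p|\cdot)$ by an amount in $[0,\eta]$, and afterward it equals $U(p|\cdot)$. So $U(p|\cdot)$ changes by at most $\eta$. Lowering all $k$ bids gives
$$|U(p\,|\,\mathbf z,\mathbf v_{-T})-W(p)|\le k\eta. \tag{6}$$
In particular, $W$ is Lipschitz on $[\alpha,\beta]$ with constant $k+1$.

*Step 2: A density on nearly tied bids.* Let $\phi$ and $\chi$ be $C^1$ probability densities with compact supports in $(\alpha,\beta)$ and $(1,2)$, respectively. For large $A$, define
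$$\psi(d)=\frac{\chi(-(\log d)/A)}{Ad}\quad(d>0),$$
and $\psi(d)=0$ for $d\le0$. This is a probability density supported in $[e^{-2A},e^{-A}]$. The function $d\mapsto d\,\psi(d)$ has total variation $\|\chi'\|_1/A$.

Use the coordinates $p=z_k$ and $d_l=z_l-z_{l+1}$ for $l<k$, and put
$$\Psi=\phi(p)\prod_{l<k}\psi(d_l).$$
For large $A$, this is a $C^1$ probability density with compact support in $\{1>z_1>\dots>z_k>0\}$.

*Step 3: Adding the incentive constraints.* By (1) and integration by parts in $z_l$, we have $\int x_l\Psi=-\int u_l\,\partial\Psi/\partial z_l$. Summing over $l$ and changing coordinates gives
$$\sum_{l\le k}\int x_l\Psi=-\int u_k\frac{\partial\Psi}{\partial p}-\sum_{l<k}\int(u_l-u_{l+1})\frac{\partial\Psi}{\partial d_l}.$$
By (4), $u_l-u_{l+1}=\gamma_ld_l$ for a function $\gamma_l$ with $x_{l+1}\le\gamma_l\le x_l$. Moreover,
$$d_l\frac{\partial\Psi}{\partial d_l}=\frac{\partial(d_l\Psi)}{\partial d_l}-\Psi,\qquad\int\left|\frac{\partial(d_l\Psi)}{\partial d_l}\right|=\frac{\|\chi'\|_1}{A}.$$
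Therefore
$$-\int u_k\frac{\partial\Psi}{\partial p}=\int\Big[x_k+\sum_{l<k}(x_l-\gamma_l)\Big]\Psi+O(k/A).$$
The bracket is at least $x_k\ge u_k/p$. It is at most $x_k+\sum_{l<k}(x_l-x_{l+1})=x_1\le1$.

By (6), $|u_k-W(p)|\le k^2e^{-A}$ on the support of $\Psi$. Letting $A\to\infty$ yields
$$\int\frac{W(p)}p\,\phi(p)\,dp\le-\int W\phi'=\int W'\phi\le1.$$
Since $\phi$ was arbitrary, $W(p)/p\le W'(p)\le1$ almost everywhere. Integrating gives (5). ∎

## V. Rates of Convergence

In this section $\bar v=1$ and $C\equiv0$. The *minimax loss* of a class of mechanisms on a class of distributions is the infimum over those mechanisms of $\sup_FL_n(F)$.

### A. *Regular demand*

PROPOSITION 4: *On the regular distributions, the minimax loss is $\Theta(n^{-1/2})$ both for all ex post mechanisms and for market-clearing ones. On any larger class of distributions, it is $\Theta(n^{-1/2})$ both for all ex post mechanisms and for those with a uniform price.*

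The upper bounds are Propositions 1 and 3(ii). The lower bound is a standard two-point argument, given in the Appendix.

### B. *Single-peaked profit and small dips*

PROPOSITION 5: *Let $\kappa_n\ge0$ and $\kappa_n\to0$. On the distributions with dip at most $\kappa_n$, the minimax loss of market-clearing ex post mechanisms is*
$$(1+o(1))\left(\kappa_n+\frac12\sqrt{\frac{\log n}{n}}\right).$$
*The same formula with $\kappa_n=0$ holds on the distributions with single-peaked profit.*

Thus the clock is optimal including the leading constant, and randomization cannot improve on it. The proof, in the Appendix, compares two markets that are hard to tell apart below some price $b$. In one, profit rises again above $b$, and by Lemma 3 the mechanism can seldom grant a discount when bids are capped at $b$. It then also withholds the discount in the other market, where profit peaked well below $b$.

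### C. *Unrestricted demand*

When $F$ belongs to a known finite family, Segal obtains exponentially fast convergence. Under market clearing, almost the entire profit can be lost.

PROPOSITION 6: *For every $\varepsilon>0$ there are a finite family of distributions, with positive continuous densities on $[0,1)$, and a number $n_0$ with the following property. For every $n\ge n_0$, every market-clearing ex post mechanism has expected profit at most $\varepsilon\pi^*$ under some member of the family.*

PROOF:

Fix an integer $J\ge\max\{2,20/\varepsilon\}$. Define
$$a_j=\tfrac12J^{\,j(j+1)-J(J+1)}\quad(0\le j\le J),\qquad \mu_0=\nu a_0,\qquad \mu_j=\nu J^{-j(j-1)}\quad(1\le j\le J),$$
where $\nu$ makes the $\mu_j$ sum to one. For $j\ge1$,
$$a_j\mu_j=J^{2j}\mu_0,\qquad a_{j-1}\mu_j=\mu_0. \tag{7}$$

Each buyer independently joins group $g\in\{0,\dots,J\}$ with probability $\mu_g$. He also draws $\zeta\in[0,1]$ with density $6\zeta(1-\zeta)$. Under $F_j$, for $1\le j\le J$, his valuation is

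- uniform on $[0,1)$ if $g=0$;
- $a_g(1+\zeta)/2$ if $1\le g\le j$;
- $2a_{g-1}(1+\zeta/J)$ if $g>j$.

Each $F_j$ has a positive continuous density. Use the same draws for all $j$, and call the resulting profiles $\mathbf v(j)$. Define
$$\alpha_j=\frac{U(a_j|\mathbf v(j))}{a_j},\qquad\beta_j=\frac{E_\omega[P\,\mathbf 1\{P\le a_j\}]}{a_j}\quad\text{with }P=P(\mathbf v(j),\omega).$$
The definition of $U$ gives
$$\frac{U(2a_j|\mathbf v(j))}{2a_j}\ge\alpha_j+\frac{\beta_j}2. \tag{8}$$

For $j<J$, the profiles $\mathbf v(j)$ and $\mathbf v(j+1)$ differ only in group $j+1$. Capping this group's bids at $s=2a_j$ turns both into the same profile $\mathbf w$. Apply Lemma 3 to each, with $S$ equal to this group:
$$\alpha_{j+1}\ge\frac{U(s|\mathbf w)}s,\qquad U(s|\mathbf v(j))\le U(s+s/J\,|\,\mathbf v(j))\le U(s|\mathbf w)+\frac sJ.$$
With (8), this gives $\alpha_{j+1}\ge\alpha_j+\beta_j/2-1/J$. For $j=J$, (8) gives $1\ge\alpha_J+\beta_J/2$. Adding these inequalities yields $\sum_j\beta_j\le4$. So $E\beta_j\le4/J$ for some $j$.

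Consider that $F_j$, and let $n_j$ be the size of group $j$. If $n\ge J^2/\mu_J$, the expected per capita payment of this group is at most
$$a_jE\Big[\frac{n_j}n\beta_j\Big]\le a_j\Big(\mu_jE\beta_j+\sqrt{\mu_j/n}\Big)\le\frac{5a_j\mu_j}J.$$
The other buyers pay at most their valuations. By (7), their expected contribution is at most
$$\mu_0+\sum_{1\le g<j}J^{2g}\mu_0+4(J-j)\mu_0\le(2J^{2j-2}+4J)\mu_0\le\frac{5a_j\mu_j}J.$$
Posting the price $a_j/2$ earns at least $a_j\mu_j/2$. The mechanism therefore earns at most $20\pi^*/J\le\varepsilon\pi^*$. ∎

## VI. Conclusion

Judged by worst-case rates under exact dominant strategies, Segal's conjecture holds for convex costs if the seller may ration, or if demand is regular. With a market-clearing price it fails by a factor of order $\sqrt{\log n}$ for single-peaked profit, and it fails altogether for unrestricted demand. The obstacle is the obligation to serve everyone who accepts the price.

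The negative results concern ex post mechanisms. They say nothing about Bayesian equilibria in which bids are only close to valuations, which is the behavior Segal suggested in support of his conjecture. The constant $\frac12$ is attained for every cost function of Section I, but it is shown to be optimal only at zero cost. Faster rates for smooth or parametric families have not been considered.

## Appendix: Proofs of Propositions 3, 4 and 5

PROOF OF PROPOSITION 3(i): We first show that
$$\Pr\{\rho>r_n+3n^{-1/2}\}\le Kn^{-1/2}. \tag{A1}$$
The variables $D(v_i)$ are uniform, and $\rho$ is the range of $Z(x)=\#\{i:D(v_i)<x\}/n-x$ on $[0,1]$. Divide $[0,1]$ into $G=\lceil\log n\rceil$ equal cells, and let $\bar Z$ interpolate $Z$ linearly between their endpoints.

An increment of $Z$ between two endpoints is, up to sign, a centered binomial proportion. By Hoeffding's inequality it exceeds $z$ with probability at most $e^{-2nz^2}$. So the range of $\bar Z$ exceeds $r_n+n^{-1/2}$ with probability at most
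$$G^2n^{-1/2}e^{-2\sqrt{\log n}}\le n^{-1/2}.$$

A cell contains more than $2n/G$ points with probability at most $e^{-2n/G^2}$. Given that it contains $N\le2n/G$ points, (2) applied within the cell shows that $|Z-\bar Z|$ exceeds $n^{-1/2}$ there with probability at most $2e^{-2n/N}\le2/n$. Summing over the cells proves (A1).

Outside the event in (A1), Lemma 2 gives $P\ge\sigma$. Lemmas 1 and 2 then give $\pi^*-Y(P)\le\delta+\Delta+2/n$. On that event, $\pi^*-Y(P)\le1$. Taking expectations proves the claim. ∎

PROOF OF PROPOSITION 3(ii): Put $h=n^{-1/2}$, so that $\Delta=2h$. At a price $p$ with $q=q(p)>0$, let
$$c_p=n[C(q)-C(q-1/n)],\qquad a_p=p-c_p\le1.$$
Set $a_p=0$ if $q(p)=0$. A departure at $p$ lowers $nY$ by $a_{p-}$.

*Step 1: Drift.* We claim that if $p<\sigma$ and $a_p>0$, then
$$\pi^*-Y(p)\le(c_p-m(p))^++2\delta+1/n. \tag{A2}$$
Let $x=D(p)$. Concavity gives $R(q^*)\le px+m(p)(q^*-x)$. We also have
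$$C(q^*)\ge C(q)+c_p(q^*-q)-1/n.$$
This follows from convexity when $q^*\notin(q-1/n,q)$, and otherwise from monotonicity and $c_p<1$. Together these give
$$\pi^*-Y(p)\le a_p(x-q)+(c_p-m(p))(x-q^*)+1/n.$$
The first term is at most $\delta$. If $x\ge q^*$, the second is at most $(c_p-m(p))^+$. If $x<q^*$, then $p>p^*$, so $q>q^*>x$. The second term is then at most $\delta$, because $m(p)-c_p\le1$. This proves (A2).

*Step 2: Stopping too early.* For integers $j\ge4$, let
$$\mathcal E_j=\{P<\sigma,\ \ \pi^*-(j+1)h<M(P)\le\pi^*-jh\}.$$
At a stop $M(P)>0$, so we may assume $jh<1$. Put $g=jh/2$.

On $\mathcal E_j\cap\{\delta\le jh/8\}$, inequality (A2) gives $c_p-m(p)\ge g$ at every $p<P$ with $a_p>0$. Equivalently, $1/\lambda(p)\ge a_p+g$. Since $e^z-1\le z+z^2$ on $[0,1]$,
$$\lambda(p)(e^{ga_p}-1)\le g. \tag{A3}$$
When $a_p\le0$, (A3) holds trivially.

In the filtration generated by the departures, $nq(p)$ is a death process with intensity $nq(p-)\lambda(p)$. Between departures, $nY$ grows at rate $nq(p)$. Hence
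$$Q(p)=\exp\Big\{-gnY(p)-\int_0^pnq(s)\big[\lambda(s)(e^{ga_s}-1)-g\big]\,ds\Big\}$$
is a positive local martingale on $[0,1)$, and so a supermartingale.

Let $\tau$ be the first price at which $Y\ge\pi^*-(j+1)h$. On $\mathcal E_j$ we have $\tau\le P$ and $Y(P)\le Y(\tau)-h$. If also $\delta\le jh/8$, then (A3) gives $Q(P)/Q(\tau)\ge e^{gnh}=e^{j/2}$. The maximal inequality for positive supermartingales, applied from $\tau$ on, and (2) now yield
$$\Pr(\mathcal E_j)\le e^{-j/2}+2e^{-j^2/32}.$$

*Step 3: Summation.* By Lemma 1, $\pi^*-Y(P)\le\pi^*-M(P)+3h$. If $P\ge\sigma$, then $\pi^*-M(P)\le\delta+h$ by Lemma 2. If $P<\sigma$ and no $\mathcal E_j$ occurs, then $\pi^*-M(P)<4h$. Thus
$$L_n(F)\le h\Big[9+\sum_{j\ge4}(j+1)\big(e^{-j/2}+2e^{-j^2/32}\big)\Big].\qquad∎$$

PROOF OF PROPOSITION 4: Only the lower bound remains. Let $\theta=1/(8\sqrt n)$, and define $F_+$ and $F_-$ by
$$\frac1{\lambda_\pm(p)}=\begin{cases}1/4\mp\theta,&p\le1/4,\\ p\mp\theta,&1/4\le p\le1/2,\\(1\mp2\theta)(1-p),&p\ge1/2.\end{cases}$$
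Both are regular, with $m_\pm=\pm\theta$ on $[1/4,1/2]$. Their densities on that interval are bounded below by an absolute constant. Since $\pi'=-mf$, every price $p\ge3/8$ loses at least $\theta/K$ under $F_+$, and every price $p\le3/8$ loses at least $\theta/K$ under $F_-$.

The ratio $\lambda_+/\lambda_-$ is $1+O(\theta)$ uniformly. The Kullback–Leibler divergence is therefore
$$E_+\Big[\log\frac{\lambda_+}{\lambda_-}-1+\frac{\lambda_-}{\lambda_+}\Big]\le K\theta^2.$$
Any two densities with divergence $I$ have a pointwise minimum whose integral is at least $\frac12e^{-I}$ (Alexandre B. Tsybakov (2009, Lemma 2.6)). So the two laws of $\mathbf v_{-i}$ share a mass of at least $1/K$.

By (1), given $\mathbf v_{-i}$, buyer $i$ pays at most what he would pay when facing a random posted price whose distribution function agrees almost everywhere with $x_i(\cdot,\mathbf v_{-i})$, with the remaining mass at 1. This price distribution is the same under $F_+$ and $F_-$. Integrating over the shared mass and averaging over $i$ gives $L_n(F_+)+L_n(F_-)\ge\theta/K$. ∎

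PROOF OF PROPOSITION 5: The upper bound is Proposition 3(i). For the lower bound, fix $b\in(1/2,1)$ and any sequence of market-clearing ex post mechanisms. Constants in $O(\cdot)$ may depend on $b$.

*Step 1: Two distributions.* For small $y\ge0$, let $H_y$ be the distribution on $[1/2,b]$ with
$$\Pr\{v>p\}=\frac{1+y}{2p}-y\qquad(1/2\le p<b)$$
and its remaining mass at $b$. Revenue on this range is $\frac12-y(p-\frac12)$. The hazard rate satisfies $p\lambda(p)=(1+y)/(1+y-2py)$, which is nondecreasing in $p$ and equals one when $y=0$. Set
$$y_0=2\kappa_n,\qquad y_1=\begin{cases}y_0+2r_n&\text{if }\kappa_n\le r_n\log n,\\ y_0&\text{otherwise.}\end{cases}$$
In both cases $y_1=(2+o(1))(\kappa_n+r_n)$.

Take a small $\eta\le n^{-2}$. For $j=0,1$, give $F_j$ the hazard rate of $H_{y_j}$ on $[1/2,b)$. Extend it to a positive continuous function on $[0,1)$ with infinite integral, as follows.

- On $[0,1/2]$, let $p\lambda(p)$ increase, with $\int_0^{1/2}\lambda\le\eta$.
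- Above $b$, for $F_1$, let $p\lambda(p)$ increase so fast that $D(b+\eta)\le\eta$.
- Above $b$, for $F_0$, let $p\lambda(p)$ first decrease and then increase, with $\int_b^{1-\eta}\lambda\le\eta$.

The sign of $\pi'$ is that of $1-p\lambda(p)$. So $F_1$ has single-peaked profit, as does $F_0$ if $\kappa_n=0$. If $\kappa_n>0$, the dip of $F_0$ is at most $(2b-1)\kappa_n+2\eta$, which is below $\kappa_n$ for small $\eta$. Both distributions thus belong to the class.

Under $F_j$, the law of $\min\{v,b\}$ is within $\eta$ of $H_{y_j}$ in total variation. Write $d=(1+y_0)/(2b)-y_0$, which tends to $1/(2b)>1/2$. We have $\pi_0^*\ge d-3\eta$ and $\pi_0(p)\le\max\{1/2,pd\}$, while $\pi_1$ is nonincreasing above $1/2$. Hence for all $p\in[0,1]$,
$$\pi_0^*-\pi_0(p)\ge(d-\tfrac12)(1-p)-3\eta, \tag{A4}$$
$$\pi_1^*-\pi_1(p)\ge y_1\big[b-\tfrac12-(b-p)^+\big]-\eta. \tag{A5}$$

*Step 2: The discount at $b$.* Let $\mathbf v^b$ be the profile with all bids capped at $b$, and put $B=U(b|\mathbf v^b)\in[0,1]$. Realized profit is at most $\pi(P)+\delta$. The first inequality of Lemma 3 gives $B\le U(1|\mathbf v)=E_\omega(1-P)$. So (A4) implies
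$$E_0B=O\big(L_n(F_0)+n^{-1/2}\big). \tag{A6}$$

Under $F_1$, all bids are at most $b+\eta$ with probability at least $1-1/n$. On that event, the second inequality of Lemma 3 gives
$$E_\omega(b-P)^+\le U(b+\eta\,|\,\mathbf v)\le B+\eta.$$
So (A5) implies
$$L_n(F_1)\ge y_1\big(b-\tfrac12-E_1B\big)-O(n^{-1/2}). \tag{A7}$$

*Step 3: Change of measure.* We need only consider those $n$ with $L_n(F_0)\le\kappa_n+r_n$. We show that $E_1B\to0$ along them. The variable $B$ depends only on the capped bids, so replacing their law by $H_{y_j}^n$ changes its expectation by at most $1/n$. If $y_1=y_0$, the claim follows directly from (A6).

Otherwise $\kappa_n\le r_n\log n$, and (A6) gives $E_0B=O(n^{-1/2}\log^{3/2}n)$. Under $H_y$, a draw falls below $b$ with probability $(1+y)w$, where $w=1-1/(2b)$. Its conditional law there does not depend on $y$. The log likelihood ratio $\ell$ of $H_{y_1}^n$ to $H_{y_0}^n$ is therefore that of two Bernoulli samples whose success probabilities tend to $w$ and differ by $2r_nw$.

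Under $H_{y_1}^n$, the variance of $\ell$ is $O(nr_n^2)=O(\log n)$, and its mean is
$$(1+o(1))\,\frac{n(2r_nw)^2}{2w(1-w)}=\big(b-\tfrac12+o(1)\big)\log n.$$
Since $b-\frac12<\frac b2$, Chebyshev's inequality shows that $\ell\le\frac b2\log n$ with probability tending to one. As $b<1$, it follows that
$$E_1B\le n^{b/2}(E_0B+1/n)+o(1)\to0.$$

By (A7), $\max_jL_n(F_j)\ge(2b-1-o(1))(\kappa_n+r_n)$. Letting $b\to1$ completes the proof. ∎
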